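# Sharp Coverage Rates for Neural Conditional Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Conditional Probability (NCP) learns a rank-$d$ approximation of the conditional expectation operator and reads prediction sets off it. Its guarantees concern fixed events, whereas a prediction set moves with the input. We determine how much coverage an operator error $\varepsilon$ secures for such sets. For intervals, the coverage error is $O(\varepsilon\log(2d/\varepsilon))$, and neither logarithm can be removed. In particular, there is a law with singular values $O(1/\log d)$ for which the shortest intervals of the exact truncated SVD have coverage tending to zero along a sequence of ranks. For highest-density sets and fixed $d\ge2$, the worst-case error has exact order $\varepsilon^{2/(d+1)}$. Quantizing the output features brings both coverage error and excess size to $\varepsilon^{4/(d+3)}$, and no rule does better. These two rates are special cases of a formula that is sharp for every decay profile of the discarded singular values.

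## 1 Introduction

This paper studies the coverage of prediction sets computed from a low-rank model of the conditional expectation operator
$$[\mathsf Ef](x)=\mathbb E[f(Y)\mid X=x].$$
The NCP method of Kostic et al. (2024) learns such a model with a loss whose minimizer is the truncated SVD of $\mathsf E$. If the model has operator-norm error $\varepsilon$, it predicts $\mathbb P[Y\in B\mid X\in A]$ to within $\varepsilon\sqrt{\mathbb P[Y\in B]/\mathbb P[X\in A]}$. This inequality underlies the confidence regions in their theory.

In their experiments, however, a different interval $B(x)$ is reported at each input. The event $\{Y\in B(X)\}$ is not a rectangle $A\times B$, and the inequality becomes vacuous as $A$ shrinks to a point. So the following question remains: *how well do the discarded singular values control the coverage of a set that moves with $x$?*

**Contributions.** We answer this question without assuming smoothness, bounded features or a square-integrable density. Specifically, we:

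- **(a)** bound the coverage error in terms of the residual singular values and one geometric parameter of the sets, covering intervals, ellipsoids and highest-density sets (Theorem 1);
- **(b)** improve on the plug-in highest-density set by quantizing the features, without retraining (Theorem 2);
- **(c)** prove matching lower bounds for every fixed rank and every spectral profile, both for the plug-in set and for arbitrary rules (Theorem 3);
- **(d)** identify $1/\log d$ as the threshold on singular value decay that ensures consistency of NCP intervals as the rank grows (Theorem 4).

All lower bounds hold for the exact truncated SVD, so more data or better training cannot remove them.

**Paper organization.** Section 2 reviews related work. Section 3 proves coverage bounds, and Section 4 introduces quantized prediction sets. Section 5 shows that the bounds are optimal. Proofs are in the supplemental material.

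## 2 Related works

Ordoñez-Apraez et al. (2026) extend NCP and its guarantees to symmetric laws. Chemlal et al. (2026) and Ramos et al. (2026) develop multi-task and tree-based versions for Hilbert–Schmidt operators. The Hilbert–Schmidt error controls the coverage of every rule, by Cauchy–Schwarz. Our bound is never worse, up to a constant, and remains informative when that error is infinite (Remark 1).

Conformal methods give marginal coverage for any model. Their conditional coverage and size are usually analyzed through smoothness or pointwise accuracy of a density estimate (Lei and Wasserman, 2014; Izbicki et al., 2022; Ohn, 2026). An operator-norm bound supplies neither.

Our tools have classical sources. The logarithm for intervals is related to the Rademacher–Menshov theorem (Kashin and Saakyan, 1989) and to triangular truncation (Kwapień and Pełczyński, 1970). The proof of Theorem 4 borrows Menshov's use of the Hilbert kernel. The upper bound combines chaining with brackets (Ossiander, 1987) and sandwiching, as used in pseudorandomness (Bazzi, 2009). Its geometric exponent is that of half-space discrepancy (Alexander, 1990; Matoušek, 1995), which Matoušek et al. (2020) connect to factorization norms. The quadratic gain from quantization is familiar from approximation of convex bodies (Bronshtein and Ivanov, 1975; Matoušek, 1996). Theorem 3 uses the smoothing property of the Radon transform (Natterer, 1986). To our knowledge, the coverage rates and their optimality are new.

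## 3 Operator approach to coverage

Let $(X,Y)$ have marginals $\mu,\nu$ and density $p$ with respect to $\mu\times\nu$. Then $\mathsf E:L^2_\nu\to L^2_\mu$ has kernel $p$ and norm one. Double integrals are taken against $\mu\times\nu$.

A *model of rank* $d\geq1$ is a kernel
$$q(x,y)=1+\langle u(x),v(y)\rangle,\qquad u\in L^2_\mu(\mathcal X;\mathbb R^d),\quad v\in L^2_\nu(\mathcal Y;\mathbb R^d).$$
It may take negative values. We call it *centered* if $\int v\,d\nu=0$. Write $\mathsf Q$ for its operator, $\mathsf R=\mathsf E-\mathsf Q$ for the residual, and $s_i(\mathsf R)=\inf_{\operatorname{rank}\mathsf T<i}\|\mathsf R-\mathsf T\|$.

**Assumption 1.** There is a sequence $1\ge s_1\ge s_2\ge\dots\ge0$ such that $s_i(\mathsf R)\le s_i$ for all $i$.

This assumption is in force throughout. If only $\|\mathsf R\|\le\varepsilon$ is known, take $s_i\equiv\varepsilon$. If $\mathsf E$ is compact, with SVD $1\otimes1+\sum_{i\ge1}\sigma_i^\star u_i^\star\otimes v_i^\star$, the *exact model* is $q=1+\sum_{i\le d}\sigma_i^\star u_i^\star v_i^\star$. For it, one may take $s_i=\sigma^\star_{d+i}$.

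**Prediction rules.** A *rule* is a measurable function $g:\mathcal X\times\mathcal Y\to[0,1]$, giving the probability that $y$ belongs to the set reported at $x$. Its true coverage, nominal coverage and size are
$$P_g(x)=\int pg\,d\nu,\qquad Q_g(x)=\int qg\,d\nu,\qquad |g|=\iint g.$$
Fix $\alpha\in(0,1)$ and put $\operatorname{err}(g)=\|P_g-(1-\alpha)\|_{L^2_\mu}$. For a rule that reports sets $B(x)$, we have, simultaneously for all $A$,
$$\big|\mathbb P[Y\in B(X)\mid X\in A]-(1-\alpha)\big|\le\operatorname{err}(g)/\sqrt{\mu(A)}.$$

The *highest-density rule* of a centered model is
$$g^q=\mathbb 1\{q>\tau(x)\}+\pi(x)\mathbb 1\{q=\tau(x)\},$$
where $\tau(x)>0$ and $\pi(x)\in[0,1]$ are chosen so that $Q_{g^q}\equiv1-\alpha$. They exist because $\int q_+\,d\nu\ge1$. By the Neyman–Pearson argument, $g^q$ has the least size among rules with $Q_g\ge1-\alpha$.

The relevant geometric parameter is the following.

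**Definition 1.** A rule $g$ has *order* $k\in\mathbb N$, with constant $L\ge1$, if the following holds for all probability measures $\mu'\ll\mu$, $\nu'\ll\nu$ and all integers $m\ge1$. There is a measurable partition of $\mathcal Y$ into at most $Lm^k$ cells such that
$$(\mu'\times\nu')\{(x,y):\ g(x,\cdot)\text{ is not $\nu$-a.e. constant on the cell of }y\}\le L/m.$$

**Lemma 1 (Orders of common rules).**

- (a) If $\mathcal Y=\mathbb R$ and each $g(x,\cdot)$ is the indicator of an interval, then $g$ has order $1$ with $L=2$.
- (b) Let $z:\mathcal Y\to\mathbb R^k$ be measurable, and let $h_x$ be an affine function on $\mathbb R^k$ depending measurably on $x$. If $g(x,y)$ is determined by $x$ and the sign of $h_x(z(y))$, then $g$ has order $k$ with $L=L(k)$. In particular, $g^q$ has order $d$.
- (c) Let $\mathcal Y=\mathbb R^k$, with $\nu$ absolutely continuous. If $g(x,\cdot)=\mathbb 1\{f_x\ge0\}$ for polynomials $f_x$ of degree at most $D$, then $g$ has order $k$ with $L=L(k,D)$. This includes ellipsoids.

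For an order $k$ and $\gamma\in\{1,2\}$, define
$$\beta_j=2^{j(k-1)/2}s_{2^{jk}},\qquad \Phi_{k,\gamma}(s)=\inf_{J\ge0}\Big\{\sum_{j=0}^J\beta_j+2^{-\gamma J}\Big\}.\tag{1}$$
When $s_i\equiv\varepsilon\le1/2$, optimizing over $J$ gives
$$\Phi_{1,1}\asymp\Phi_{1,2}\asymp\varepsilon\log\tfrac1\varepsilon,\qquad \Phi_{k,1}\asymp\varepsilon^{2/(k+1)},\quad\Phi_{k,2}\asymp\varepsilon^{4/(k+3)}\quad(k\ge2).\tag{2}$$

We can now state the coverage bound.

**Theorem 1.** If $g$ has order $k$ with constant $L$, then for every integer $J\ge0$,
$$\|P_g-Q_g\|_{L^2_\mu}\le C_{k,L}\Big(\sum_{j=0}^J\beta_j+d\,2^{-J}\Big).\tag{3}$$
The last term can be omitted if all the functions $g(x,\cdot)$ are constant on the cells of one partition with at most $L2^{Jk}$ cells. In particular, (3) gives $\operatorname{err}(g^q)\le C_d\Phi_{d,1}(s)$ for every centered model.

For scalar outputs, we obtain a finite-sample bound on the Kolmogorov–Smirnov error at a random input.

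**Corollary 1.** Let $\mathcal Y=\mathbb R$ and $\|\mathsf R\|\le\varepsilon\le1$. Let $y_1,\dots,y_n\sim\nu$ be i.i.d. and independent of the model and of $X$. Put $\widehat F(t|x)=\frac1n\sum_iq(x,y_i)\mathbb 1\{y_i\le t\}$, and let $F(t|x)$ be the true conditional CDF. For an absolute constant $C$,
$$\Big(\mathbb E\sup_t|\widehat F(t|X)-F(t|X)|^2\Big)^{1/2}\le C\varepsilon\log\frac{2d}{\varepsilon}+8\sqrt{\frac{d+1}n}.$$
The last term is absent if the sample average is replaced by the integral against $\nu$.

Twice this bound controls the gap between true and nominal coverage for any interval selected from $\widehat F(\cdot|x)$, including the shortest one.

**Remark 1.** Since $\beta_j\le2^{-j/2}\|s\|_{\ell^2}$, letting $J\to\infty$ in (3) recovers the Hilbert–Schmidt bound up to a constant. That bound is infinite at every rank in the Laplace experiment of Kostic et al. (2024). There $X$ is uniform on $[0,5]$ and $f(y|x)\asymp x^{-1}e^{-|y|/x}$. Near $y=0$, this gives $f_Y(y)\asymp\log(1/|y|)$ and $\int f(y|x)^2d\mu\asymp1/|y|$. Hence $\iint p^2\gtrsim\int_0^{1/2}\frac{dy}{y\log(1/y)}=\infty$.

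**Remark 2.** We measure size with $\nu$. The sets of least Lebesgue measure have the form $\{q>\tau(x)/f_Y\}$, up to ties. Lemma 1(b) with $z=(v,1/f_Y)$ shows that (3) applies to them with $k=d+1$. In our lower bounds $\nu$ is uniform, so the two notions of size agree up to normalization.

## 4 Quantizing the NCP prediction sets

The boundary of a plug-in set has detail at every scale, and a residual of small norm can align with it. Rounding the set to a fixed partition removes this detail. The cost in size is of second order, because the points exchanged near the boundary have nearly equal model density.

> **Algorithm 1: Quantized highest-density rule**
>
> **Require:** a centered model $q\not\equiv1$, the marginals, the level $\alpha$ and a resolution $J$.
>
> 1. Discard redundant features and reparametrize $q$ so that $v$ has covariance $I/d$.
> 2. Let $\eta$ be the law of the affine function $z\mapsto1+\langle u(x),z\rangle-\tau(x)$ when $x$ has law proportional to $|u|\,d\mu$.
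> 3. Partition $\mathbb R^d$ as in Lemma 2 (Appendix A.1), with this $\eta$ and $m=2^J$.
> 4. Replace $v(y)$ by its $\nu$-mean $\bar v(y)$ over its cell.
> 5. **Return** the highest-density rule $\bar g$ of $\bar q=1+\langle u,\bar v\rangle$.

**Theorem 2.** With $k=d$ in (1), the output of Algorithm 1 satisfies
$$\operatorname{err}(\bar g)\le C_d\sum_{j=0}^J\beta_j,\qquad |\bar g|-|g^q|\le\frac{4d}{\alpha}\,4^{-J}.$$
Hence, if $s_1>0$, a suitable $J$ gives $\operatorname{err}(\bar g)+(|\bar g|-|g^q|)_+\le C_{d,\alpha}\Phi_{d,2}(s)$.

## 5 Optimality of the guarantees

Both upper bounds are attained, for every spectral profile.

**Theorem 3.** Fix $d\ge1$ and $\alpha\in(0,1)$, and let $\nu$ be uniform on the unit ball of $\mathbb R^d$. There are a marginal $\mu$, a centered model $q$ of rank $d$ and a constant $c=c(d,\alpha)>0$ with the following property.

For every sequence $1\ge s_1\ge s_2\ge\dots\ge0$, there are laws $\rho_1,\rho_2$ with marginals $\mu,\nu$ and densities in $[1/4,7/4]$. Each has exact model $q$, with $\sigma_d^\star>\sigma^\star_{d+1}$ and $\sigma_{d+i}^\star\le s_i$ for all $i$. Moreover:

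- (i) Under $\rho_1$, the plug-in rule undercovers even marginally:
$$\int P_{g^q}\,d\mu\le1-\alpha-c\,\Phi_{d,1}(s).$$
- (ii) Under $\rho_2$, every rule $g$ satisfies
$$\operatorname{err}(g)+(|g|-|g^q|)_+\ge c\,\Phi_{d,2}(s).$$

The sets reported by $g^q$ are half-spaces intersected with the ball. For $d=1$, they are the shortest intervals of nominal coverage $1-\alpha$.

**Discussion.** By (2), a coverage bound linear in $\sigma^\star_{d+1}$ already fails for shortest intervals at rank one. For $d\geq2$, a worst-case coverage error $\delta$ of the plug-in rule requires $\sigma^\star_{d+1}\lesssim\delta^{(d+1)/2}$. Algorithm 1 needs only $\sigma^\star_{d+1}\lesssim\delta^{(d+3)/4}$, at an excess size of order $\delta$.

Part (ii) allows the rule to depend on $\rho_2$, so it also applies after any recalibration on further data. Its benchmark $|g^q|$ is the optimal size when the model is correct.

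The ball is measure-isomorphic to $[0,1]$. Thus, for highest-density sets, the same exponents occur with scalar outputs. They are determined by the rank of the model.

We finally let the rank grow. By Corollary 1, the condition $\sigma_d^\star\log d\to0$ ensures that $\operatorname{err}\to0$ for all intervals of nominal coverage $1-\alpha$ built from the exact models. This condition cannot be relaxed to $\sigma_d^\star\log d=O(1)$.

**Theorem 4.** There is an absolutely continuous law on $[0,1)^2$ with uniform marginals, compact operator and $\sigma_d^\star=O(1/\log d)$, together with ranks $d_m\to\infty$ satisfying $\sigma^\star_{d_m}>\sigma^\star_{d_m+1}$, such that the following holds. For every $\alpha\in(0,1)$ and every $x$, any shortest interval of nominal coverage $1-\alpha$ under the exact model of rank $d_m$ has true coverage at most $2^{2-m}$.

In particular, the $\log d$ in Corollary 1 cannot be replaced by $o(\log d)$. The failure can be avoided by restricting endpoints to a fixed grid of $N\geq2$ points. The second statement of Theorem 1 then gives $\|P_g-Q_g\|_{L^2_\mu}\le C\varepsilon\log N$ at every rank.

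## 6 Conclusion

For prediction sets that move with the input, operator error translates into coverage error through the functional (1). Intervals lose a logarithm. Highest-density sets lose a power that depends on the rank, and quantization recovers as much of it as any rule can.

These are worst-case statements. For highest-density sets, we have not determined how the constants depend on $d$. Algorithm 1 is also stated with known marginals. Sharp constants and a finite-sample analysis of that algorithm remain open.

# Supplemental material

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## A Proofs of the upper bounds

### A.1 A reminder on geometric partitions

We use two published results.

**Cuttings** (Chazelle and Friedman, 1990; weighted form in Matoušek, 1991). Given finitely many weighted hyperplanes in $\mathbb R^k$ and $m\ge1$, one can cover $\mathbb R^k$ by $O_k(m^k)$ generalized simplices, the interior of each meeting hyperplanes of at most a fraction $1/m$ of the total weight. A generalized simplex is a full-dimensional intersection of at most $k+1$ closed half-spaces.

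**Polynomial partitions** (Guth and Katz, 2015; for measures, Guth, 2016). Given an absolutely continuous probability measure on $\mathbb R^k$ and $m\ge1$, there is a nonzero polynomial $P$ of degree at most $m$ such that each connected component of $\{P\ne0\}$ has mass $O_k(m^{-k})$. There are $O_k(m^k)$ components. The zero set of a nonzero polynomial of degree at most $D$ meets $O_{k,D}(m^{k-1})$ of them (Solymosi and Tao, 2012, Theorem A.2).

**Lemma 2.** Let $\eta$ be a probability measure on affine functions on $\mathbb R^k$, and let $m\ge1$. There is a partition of $\mathbb R^k$ into $O_k(m^k)$ Borel cells such that, for every cell $\Delta$:

- (i) $\operatorname{sign}h\in\{-1,0,1\}$ is constant on $\Delta$ for all $h$ outside a set of $\eta$-measure at most $1/m$;
- (ii) $|z-z'|\le m^{-1}\sqrt{(1+|z|^2)(1+|z'|^2)}$ for all $z,z'\in\Delta$.

*Proof.* Say that $h$ *crosses* a set if it takes both a positive and a negative value there. A generalized simplex is generated by $O_k(1)$ points and rays. The functions crossing it therefore form a Boolean combination of $O_k(1)$ half-spaces in $\mathbb R^{k+1}$.

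These combinations form a VC class, so some finitely supported measure approximates $\eta$ on all of them to within $1/(2m)$. Take a cutting for that measure with parameter $2m$. Each of its simplices is crossed with $\eta$-probability at most $1/m$.

If $h$ does not cross a simplex, its sign is constant on the relative interior of each face. Take all these relative interiors and pass to subsets to make them disjoint. This proves (i).

To obtain (ii) as well, let $\eta_0$ be the law of $z\mapsto z_i-T$, with $i$ uniform on $\{1,\dots,k\}$ and $T$ standard Cauchy. Apply (i) to $(\eta+\eta_0)/2$ with parameter $7km$. Then (i) holds for $\eta$, and two points of one cell satisfy
$$\frac1{\pi k}\sum_i|\arctan z_i-\arctan z_i'|\le\frac2{7km}.$$
Now use $|z_i-z_i'|=|\sin(\arctan z_i-\arctan z_i')|\sqrt{(1+z_i^2)(1+z_i'^2)}$. ∎

### A.2 Proof of Lemma 1

(a) The $i/m$-quantiles of $\nu'$, for $1\le i<m$, divide $\mathbb R$ into fewer than $2m$ cells. These are singletons and open intervals of mass at most $1/m$. An interval splits at most two cells, neither of which is a singleton.

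(b) Apply Lemma 2 to the law of $h_x$ under $\mu'$, and pull the partition back by $z$.

(c) Take the components of a polynomial partition for $\nu'$, together with the null set $\{P=0\}$. If $g(x,\cdot)$ is not constant on a component, then $f_x\not\equiv0$ and $f_x$ vanishes somewhere in it. For each $x$, such components have total mass $O_{k,D}(m^{k-1}m^{-k})$. ∎

### A.3 Proof of Theorem 1

Here constants depend only on $k$ and $L$. Put $r=p-q$. By duality, applied to the positive and negative parts of $P_g-Q_g$, it suffices to bound $|\iint rwg|$ for bounded $w=w(x)\ge0$ with $\|w\|_{L^2_\mu}=1$.

**Low-rank test functions.** Let $h$ be bounded, with all $h(x,\cdot)$ in one space of dimension $N\le2L2^{jk}$. Write $h=\sum_{i\le N}f_i\otimes e_i$ with the $e_i$ orthonormal. Then
$$\Big|\iint rh\Big|=\Big|\sum_i\langle f_i,\mathsf Re_i\rangle\Big|\le\|h\|_2\Big(\sum_{i\le N}s_i^2\Big)^{1/2}\le C\|h\|_2\sum_{l=0}^j2^{l/2}\beta_l.\tag{4}$$
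The first inequality holds because restricting $\mathsf R$ to a subspace does not increase its singular values. The second uses monotonicity, which gives $\sum_{i\le N}s_i^2\le C\sum_{l\le j}2^{lk}s^2_{2^{lk}}$.

**Brackets.** Let $q=\sum_i\lambda_i a_i\otimes b_i$ be an SVD. It has at most $d+1$ terms, and $\lambda_i\le2$. Put
$$a=\Big(1+\sum_i\lambda_ia_i^2\Big)^{1/2},\qquad b=\Big(1+\sum_i\lambda_ib_i^2\Big)^{1/2}.$$
Then $|q(x,y)|\le a(x)b(y)$ and $\|a\|_2\|b\|_2\le2d+3$. Since $p\ge0$, we have $r\ge-ab$.

Let $\mu'$ be the average of the probability measures proportional to $w^2\mu$ and $wa\mu$. Let $\nu'$ be the average of those proportional to $\nu$ and $b\nu$. Take the partition of Definition 1 with $m=2^j$. Let $g_j^+$ and $g_j^-$ be the essential supremum and infimum of $g(x,\cdot)$ on the cell of $y$. Then $g_j^-\le g\le g_j^+$ a.e., and
$$\|w(g_j^+-g_j^-)\|_2^2\le4L2^{-j},\qquad\iint wab\,(g_j^+-g_j^-)\le4L(2d+3)2^{-j}.\tag{5}$$

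**Chaining.** Put $h_0=wg_0^\pm$ and $h_j=w(g_j^\pm-g_{j-1}^\pm)$. By (5), $\|h_j\|_2\le C2^{-j/2}$. Applying (4) to each $h_j$ gives
$$\Big|\iint rwg_J^\pm\Big|\le C\sum_{j\le J}\sum_{l\le j}2^{(l-j)/2}\beta_l\le C\sum_{l\le J}\beta_l.$$
By $r\ge-ab$ and (5),
$$\iint rwg_J^--Cd2^{-J}\le\iint rwg\le\iint rwg_J^++Cd2^{-J}.$$
This proves (3). Under the additional hypothesis of the theorem, (4) applies directly to $w(g-g_J^+)$ and bounds the remainder by $C\sum_{l\le J}\beta_l$. ∎

### A.4 Proof of Corollary 1

Let $F_q(t|x)=\int_{y\le t}q(x,y)\,d\nu$. Over a finite set of rationals, choose a measurable maximizer $t(x)$ of $|F_q(t|x)-F(t|x)|$. Apply Theorem 1 to $g=\mathbb 1\{y\le t(x)\}$ with $J=\lceil\log_2(2d/\varepsilon)\rceil$. Monotone convergence and right-continuity give
$$\big\|\sup_t|F_q-F|\big\|_{L^2_\mu}\le C\varepsilon\log(2d/\varepsilon).$$

Now fix $x$. Symmetrization, followed by Doob's inequality along the ordered sample, gives
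$$\mathbb E\sup_t|\widehat F(t|x)-F_q(t|x)|^2\le\frac{16}n\int q(x,y)^2d\nu.$$
Integrate over $x$ and use $\iint q^2\le(d+1)\|\mathsf Q\|^2\le4(d+1)$. ∎

### A.5 Proof of Theorem 2

**Coverage.** Each $\bar g(x,\cdot)$ is constant on the cells, and $\bar q(x,\cdot)$ is the cell average of $q(x,\cdot)$. Hence $Q_{\bar g}=\int\bar q\bar g\,d\nu=1-\alpha$. By Lemma 1(b) with $z=\bar v$, the rule $\bar g$ has order $d$. There are $O_d(2^{Jd})$ cells, so the second statement of Theorem 1 gives the coverage bound.

**Size.** After the reparametrization, $\mathbb E|v|^2=1$. Also,
$$\mathbb E|u|^2=d\,\|\mathsf Q(I-1\otimes1)\|^2_{\rm HS}\le4d^2.$$
Let $Y'$ be a conditionally independent copy of $Y$ given its cell. Lemma 2(ii) and Cauchy–Schwarz give
$$\mathbb E|v(Y)-\bar v(Y)|\le\mathbb E|v(Y)-v(Y')|\le2/m.$$

Let $D_x\subset\mathcal Y$ be the union of the cells on which $g^q(x,\cdot)$ is not a.e. constant. Set $\delta(x)=|u(x)|\int_{D_x}|v-\bar v|\,d\nu$. Applying Lemma 2(i) to each cell,
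$$\int\delta\,d\mu\le\frac{\mathbb E|u|}{m}\,\mathbb E|v-\bar v|\le\frac{4d}{m^2}.$$

On every cell outside $D_x$, the integral of $(q-\bar q)g^q$ vanishes. Therefore $\int\bar qg^q\,d\nu\ge1-\alpha-\delta$. It follows that the rule $g'=(\alpha g^q+\delta)/(\alpha+\delta)$ satisfies $\int\bar qg'\,d\nu\ge1-\alpha$. Optimality of $\bar g$ for $\bar q$ now gives
$$|\bar g|\le|g'|\le|g^q|+\alpha^{-1}\int\delta\,d\mu.\qquad∎$$

## B Proofs of the lower bounds

### B.1 Proof of Theorem 3

Constants in this proof depend only on $d$ and $\alpha$.

**The model.** Let $f$ be the density of $Y_1$ under $\nu$, and let $t_0$ be its $\alpha$-quantile. The function
$$\ell(t)=\frac{1-\alpha-\int_t^1f(z)\,dz}{\int_t^1zf(z)\,dz}$$
is smooth on $(-1,1)$, vanishes at $t_0$ and is positive on $(t_0,1)$. Choose a nondegenerate compact interval $I\subset(t_0,1)$ on which $\ell\le1/2$.

Let $x=(\theta,t)$ be uniform on $S^{d-1}\times I$, and set
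$$q(x,y)=1+\ell(t)\langle\theta,y\rangle,\qquad\xi=\langle\theta,y\rangle-t.$$
By the choice of $\ell$, we have $g^q=\mathbb 1\{\xi>0\}$ and $\tau(x)=1+t\ell(t)\in[1/2,3/2]$. By symmetry, $q$ is a density with marginals $\mu,\nu$, and $q-1$ has $d$ equal nonzero singular values $\sigma>0$.

Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto
$$U=\operatorname{span}\{1,\ell(t)\theta_1,\dots,\ell(t)\theta_d\},\qquad V=\operatorname{span}\{1,y_1,\dots,y_d\}.$$

**Building blocks.** Choose an odd smooth function $\phi$, supported in $\{1\le|z|\le2\}$, with
$$|\phi|\le1,\qquad c_\phi:=\int_0^\infty\phi>0,\qquad\int z^l\phi(z)\,dz=0\quad(0\le l\le d).$$
It exists because $1,z,z^3,\dots$ are linearly independent on $[1,2]$. Let $0\le\chi\le1$ be a nonzero smooth function supported inside $I$, and let $\psi(y)=(1-|y|)_+$.

For $j\ge0$, let $\mathsf A_j$ average over the cubes of the grid of side $2^{-j}/(2d)$ in $\mathbb R^d$. These grids are nested, and their cubes have diameter at most $2^{-j-1}$. Define
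$$\kappa_j(x,y)=\chi(t)\,\psi(y)\,\big[\mathsf A_j\,\phi(2^j(\langle\theta,\cdot\rangle-t))\big](y).$$
We identify kernels with operators. Then $|\kappa_j|\le1$ and $\operatorname{rank}\kappa_j\le C_02^{jd}$. Put $\tilde\kappa_j=(\mathrm{Id}-\Pi_U)\kappa_j(\mathrm{Id}-\Pi_V)$.

**Lemma 3.** We have $\|\tilde\kappa_j\|_\infty\le C$. Moreover, there is $j_0$ such that $\iint w\tilde\kappa_jg^q\ge c2^{-j}$ for all $j\ge j_0$ and all measurable $w:\mathcal X\to[1/2,2]$.

*Proof.* Let $h$ be Lipschitz on $\mathbb R^d$ and supported in the ball. The function $\phi(2^j\xi)$ vanishes on every cube that meets $\{\xi=0\}$. Since $\mathsf A_j$ is self-adjoint,
$$\int_{\pm\xi>0}h\,\mathsf A_j[\phi(2^j\xi)]\,dy=\int_{\pm\xi>0}(\mathsf A_jh)\,\phi(2^j\xi)\,dy=\pm c_\phi2^{-j}\int_{\xi=0}h+O_h(4^{-j}).\tag{6}$$
The last step uses $\mathsf A_jh(y)=h(y-\xi\theta)+O_h(2^{-j})$ on a region of volume $O(2^{-j})$.

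Take $h=\psi$. Its integral over $\{\xi=0\}$ is bounded below for $t\in I$, so
$$\iint w\kappa_jg^q\ge c2^{-j}-C4^{-j}.$$

Next take $h=\psi e$, with $e$ in a fixed orthonormal basis of $V$, and add the two signs in (6). This gives $\sup_x|\int\kappa_je\,d\nu|\le C4^{-j}$.

For $e$ in a fixed orthonormal basis of $U$, the function $\chi e$ is Lipschitz in $t\in\mathbb R$. Integrating first in $t$ and using $\int\phi=0$ gives $\sup_y|\int\kappa_je\,d\mu|\le C4^{-j}$.

The basis functions are bounded, so $\|\tilde\kappa_j-\kappa_j\|_\infty\le C4^{-j}$. Both claims follow. ∎

**Lemma 4.** For finitely many coefficients with $|c_j|\le1$, the operator $\sum_jc_j2^{j(d+1)/2}\tilde\kappa_j$ has norm at most $C$.

*Proof.* It suffices to treat $\mathsf T=\sum_jc_j2^{j(d+1)/2}\kappa_j$. Given $e\in L^2_\nu$, extend $h=\psi e$ by zero and put $h_j=\mathsf A_jh$. Up to a constant factor,
$$[\kappa_je](\theta,t)=\chi(t)\int\phi(2^j(\langle\theta,y\rangle-t))\,h_j(y)\,dy.$$
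The integral has Fourier transform $2^{-j}\hat\phi(-2^{-j}\omega)\hat h_j(\omega\theta)$ in $t$.

For $\omega>0$, let $M(\omega)=\omega^{-(d-1)/2}|\hat\phi(\omega)|$. Smoothness and the vanishing moments give $M(\omega)\le C\min(\omega,1/\omega)$. In particular, $\sum_jM(2^{-j}\omega)\le C$ and $M(\omega)\le C\omega^{1/2}$. By Plancherel's theorem, polar coordinates and Cauchy–Schwarz,
$$\|\mathsf Te\|^2\le C\int_{\mathbb R^d}\Big(\sum_jM(2^{-j}|\zeta|)\,|\hat h_j(\zeta)|\Big)^2d\zeta\le C\sum_j2^{-j/2}\int|\zeta|^{1/2}|\hat h_j|^2d\zeta.$$

The increments $\Delta_0=h_0$ and $\Delta_l=h_l-h_{l-1}$ are orthogonal. Since $\Delta_l$ is constant on the cubes of level $l$,
$$\|\Delta_l(\cdot+z)-\Delta_l\|_2^2\le C\min(1,2^l|z|)\|\Delta_l\|_2^2.$$
Hence
$$\int|\zeta|^{1/2}|\hat\Delta_l|^2d\zeta=C\int\frac{\|\Delta_l(\cdot+z)-\Delta_l\|_2^2}{|z|^{d+1/2}}\,dz\le C2^{l/2}\|\Delta_l\|_2^2.$$
The triangle inequality and Young's inequality now give
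$$\|\mathsf Te\|^2\le C\sum_j\Big(\sum_{l\le j}2^{(l-j)/4}\|\Delta_l\|_2\Big)^2\le C\|h\|_2^2\le C\|e\|^2_{L^2_\nu}.\qquad∎$$

**The perturbation.** If $s_1=0$, take $p=q$. Otherwise fix $\gamma\in\{1,2\}$ and write $\Phi=\Phi_{d,\gamma}(s)\in(0,2]$. Let $w=1$ if $\gamma=1$, and $w=1/\tau$ if $\gamma=2$. We construct a kernel $h$ of finite rank, with $\Pi_Uh=0$ and $h\Pi_V=0$, such that
$$s_i(h)\le Cs_i\ \text{ for all }i,\qquad\|h\|_\infty\le C\Phi^{1-1/\gamma},\qquad\iint whg^q\ge c\Phi.\tag{7}$$

Let $J\ge0$ be the least integer with $2^{-\gamma J}\le\Phi/2$. Then $2^J\le C\Phi^{-1/\gamma}$, and (1) gives $\sum_{j\le J}\beta_j\ge\Phi/2$. Fix $j_1\ge1$ with $2C_02^{-j_1d}<1$, and put $j_2=j_0+j_1$.

*Case 1: $\sum_{j<j_2}\beta_j\ge\Phi/4$.* Then $\Phi\le Cs_1$. By Lemma 3, some rank-one term $h_*$ in the SVD of $\tilde\kappa_{j_0}$ has $\iint wh_*g^q>0$. This term is bounded, is annihilated by both projections, and does not depend on $s$. So $h=\Phi h_*$ satisfies (7).

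*Case 2: $\sum_{j<j_2}\beta_j<\Phi/4$.* Choose $0\le\beta_j'\le\beta_j$ with $\sum_{j=j_2}^J\beta'_j=\Phi/4$, and put
$$h=\sum_{j=j_2}^J\beta_j'\,2^{j-j_1}\,\tilde\kappa_{j-j_1}.$$
Lemma 3 gives the last two bounds in (7). For the first, fix $i$. The terms with $2^{jd}<i$ have total rank at most $2C_02^{-j_1d}i<i$. Each remaining coefficient is at most $C2^{(j-j_1)(d+1)/2}s_i$. By Lemma 4, the remaining terms sum to an operator of norm at most $Cs_i$. This proves (7).

**The laws.** Let $\rho_\gamma$ have density $p=q-\lambda h$, where $\lambda>0$ is a small constant. By (7), we can ensure $1/4\le p\le7/4$, $s_i(\lambda h)\le s_i$ and $\|\lambda h\|<\sigma$.

Since $\Pi_Uh=0$ and $h\Pi_V=0$, the marginals are $\mu,\nu$, and the SVD of $p$ is the union of those of $q$ and $-\lambda h$. Thus $q$ is the exact model, with the stated gap and tail.

For $\gamma=1$, we have $\int P_{g^q}\,d\mu=1-\alpha-\lambda\iint hg^q$. Together with (7), this proves (i).

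For $\gamma=2$, note that $(p-\tau)_+$ and $(p-\tau)g^q$ differ only where $|q-\tau|\le\lambda\|h\|_\infty$, and there by at most $\lambda\|h\|_\infty$. Since $q-\tau=\ell(t)\xi$, this region has $\nu$-measure at most $C\lambda\|h\|_\infty$. Also $\|h\|_\infty^2\le C\Phi$. Hence, for every rule $g$ and every $x$,
$$P_g-\tau\int g\,d\nu\le\int(p-\tau)_+d\nu\le1-\alpha-\tau\int g^qd\nu-\lambda\int hg^qd\nu+C\lambda^2\Phi.$$
Divide by $\tau\ge1/2$, integrate over $x$ and use (7):
$$|g|-|g^q|+2\operatorname{err}(g)\ge(c\lambda-C\lambda^2)\Phi.$$
Taking $\lambda$ small proves (ii). ∎

### B.2 Proof of Theorem 4

**A projection with large interval sums.** Let $n\geq3$ be odd. On $\mathbb Z_n$, the vectors
$$i\mapsto n^{-1/2}\big(\cos(2\pi li/n)+\sin(2\pi li/n)\big),\qquad1\le l\le(n-1)/2,$$
are orthonormal and have mean zero. The projection onto their span has entries
$$H_n(i,i')=\tfrac12\big(\mathbb 1\{i=i'\}-\tfrac1n\big)+G(i+i'),\qquad G(z)=\frac1n\sum_{l=1}^{(n-1)/2}\sin\frac{2\pi lz}n.$$
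For $1\le z\le(n-1)/2$, summing the sines gives
$$G(z)=\frac1{2n}\cot\frac{\pi z}{2n}\ge\frac1{4z}\quad(z\text{ odd}),\qquad G(z)=-\frac1{2n}\tan\frac{\pi z}{2n}\ge-\frac1{2n}\quad(z\text{ even}).$$

Fix $i$ and sum $H_n(i,i')$ over those $i'$ with $i+i'\in\{1,\dots,(n-1)/2\}$ modulo $n$. The result is at least
$$\tfrac18\log\tfrac n2-\tfrac18-\tfrac14\ge\tfrac18\log n-\tfrac12.$$
These indices form at most two blocks of consecutive elements of $\{0,\dots,n-1\}$. So every row of $H_n$ has a block with sum at least $\frac1{16}\log n-\frac14$.

**The law.** Put $n_m=3^{2^{m+5}}$, $N_0=1$ and $N_m=n_1\cdots n_m$. Now let $\mathsf A_m$ average over the $N_m$ equal subintervals of $[0,1)$.

Let $\Pi_m$ first apply $\mathsf A_m$ and then, within each cell of level $m-1$, apply $H_{n_m}$ to the values on its $n_m$ subcells. This is an orthogonal projection whose range lies in that of $\mathsf A_m-\mathsf A_{m-1}$. Its kernel is bounded by $N_m$.

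With $\delta_m=2^{-m-2}/N_m$, define
$$\mathsf E=\tfrac34\mathsf A_0+\sum_{m\ge1}2^{-m-2}\mathsf A_m+\sum_{m\ge1}\delta_m\Pi_m.$$
The kernel of the last sum is bounded by $1/4$. Thus $\mathsf E$ has a symmetric kernel $p\ge1/2$ whose rows integrate to one. It defines a law with uniform marginals.

**Its spectrum.** The eigenvalue of $\mathsf E$ is $2^{-m-1}+\delta_m$ on the range of $\Pi_m$, and $2^{-m-1}$ on the range of $\mathsf A_m-\mathsf A_{m-1}-\Pi_m$. These eigenvalues are less than $2^{-m}$ and have indices less than $N_m$. Since $\log N_m\le2^{m+6}\log3$, the operator is compact and $\sigma_d^\star\log d\le64\log3$.

Let $d_m=N_{m-1}-1+\operatorname{rank}\Pi_m$. There is a spectral gap at $d_m$, and the exact model is
$$\mathsf Q_m=\mathsf E\mathsf A_{m-1}+(2^{-m-1}+\delta_m)\Pi_m.$$

**Its shortest intervals.** The kernel of $\mathsf E\mathsf A_{m-1}$ is nonnegative. Hence, for every $x$, some interval $B$ inside a cell of level $m-1$ has
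$$[\mathsf Q_m\mathbb 1_B](x)\ge2^{-m-1}\big(\tfrac1{16}\log n_m-\tfrac14\big)\ge1.$$
By continuity, a subinterval of $B$ has nominal coverage exactly $1-\alpha$. Every shortest interval therefore has length at most $1/N_{m-1}$.

We have $N_l/N_{m-1}\le3^{l-m+1}$ for $l<m$. So the true coverage of any interval of that length is at most
$$\frac1{N_{m-1}}+\sum_{l\ge1}2^{-l-2}\min\Big(1,\frac{N_l}{N_{m-1}}\Big)\le2^{1-m}+3\cdot2^{-m-1}+2^{-m-1}=2^{2-m}.\qquad∎$$
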